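# Extreme Treatment Effects under Hidden Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extreme treatment effect (ETE) measures how an intervention changes the tail index of an outcome. When individuals have different tail indices, the ETE is decided by the heaviest-tailed among them, and the traits that single them out are often unrecorded. We ask how accurately the ETE can then be estimated. For Pareto-type individual tails, we prove that the minimax error is asymptotic to an explicit constant times $(\log\log n/\log n)^2$. Hill's estimator, in contrast, has error at least of order $1/\log n$. One estimator attains the exact constant without knowing how rare the heaviest-tailed individuals are. We also find the exact boundary for detecting that a treatment makes the tail heavier in a hidden fraction $n^{-b}$ of the population. For exactly Pareto individuals, this boundary is an arcsine curve.

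## 1 Introduction

A treatment can improve an outcome on average and still make catastrophic outcomes more likely. To quantify this risk, Aloui et al. (2026) introduced the *extreme treatment effect* (ETE), the difference between the tail indices of the two potential outcomes. They also defined a conditional version (CETE). In their framework the tail index varies from one individual to another. Their estimators learn this variation from recorded covariates, and their consistency theory covers the CETE only. They caution that unrecorded traits, such as genetics or frailty, may drive the tail.

This raises the question we study: *if the traits that determine an individual's tail index are hidden, how much can be learned about the ETE?*

**Motivating Example.** Consider a randomized trial that records a continuous measure of toxicity. Each patient's tail index depends on $d$ unmeasured traits. The population tail index is then the largest individual index. Above any attainable threshold, however, the most susceptible patients are mixed with many who are slightly less susceptible. Raising the threshold separates them only logarithmically slowly.

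We show that a signed combination of many thresholds does much better, and we determine exactly how much better.

- The minimax error for the ETE, relative to the larger tail index, is asymptotic to $C_\rho\kappa^2(\log\log n/\log n)^2$ (Theorem 3.6). The constant $C_\rho$ is explicit and equals $\pi^2$ for exactly Pareto individuals. The exponent $\kappa$ measures how rare the heaviest tails are, and equals $d$ for $d$ Lipschitz traits.
- The same constant governs the CETE, whatever the dimension of the recorded covariates (Corollary 3.8).
- Suppose treatment raises the largest tail index by a factor $1/s\in(1,2)$, and a fraction $n^{-b}$ of individuals attain the new value. For exactly Pareto individuals, the threshold for detection is $b=\frac2\pi\arcsin\sqrt{1-s}$. Theorem 3.9 gives the threshold for all Pareto-type tails.

**Related Work.** Deuber et al. (2024) estimate extremal quantile treatment effects using a causal version of the estimator of Hill (1975). Wang et al. (2026) study conditional effects in a model whose tail index does not vary with the covariates. When it does vary and the covariates are recorded, local smoothing applies (Goegebeur et al., 2015). Einmahl & He (2023) and Daouia et al. (2026) give limit theory for Hill's estimator with heterogeneous data.

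Minimax theory for tail indices (Hall & Welsh, 1984; Drees, 1998; Carpentier & Kim, 2015) places a second-order condition on the *marginal* law. In those classes a suitably tuned Hill estimator is rate optimal. We place the condition on each *individual* law, and Hill's estimator is then no longer rate optimal.

Our problem is related to endpoint estimation under additive noise (Goldenshluger & Tsybakov, 2004) and to estimating the mixing density of an exponential mixture (Rebafka & Roueff, 2015). Detection boundaries for sparse mixtures are classical when the null is known (Donoho & Jin, 2004; Cai & Wu, 2014). Here the null is itself an unknown mixture. To our knowledge, the rate, the constant and the boundary above are new.

Several of our tools are borrowed. The duality between two-point bounds and linear statistics is due to Donoho & Liu (1991), and Polyanskiy & Wu (2019) combine it with complex analysis. Brown & Grabovsky (2024) obtain an arcsine exponent for a different problem, the extrapolation of completely monotone functions. Our kernel is a hyperbolic analogue of Videnskii's Chebyshev polynomials for a circular arc. Its gain over Hill's estimator parallels that of the Lanczos method over the power method (Kuczyński & Woźniakowski, 1992).

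## 2 Background

### 2.1 Causal inference

Let $T\in\{0,1\}$ be the treatment and $Y_0,Y_1$ the potential outcomes. We assume consistency, $Y=Y_T$, and observe $n$ independent copies of $(T,Y)$. An unobserved variable $U$ collects all traits of an individual. Recorded covariates $X$, when present, are a function of $U$.

### 2.2 Extreme value theory

A law has tail index $\xi>0$ if its survival function is regularly varying with exponent $-1/\xi$. Equivalently, it lies in the domain of attraction of the generalized extreme value (GEV) law with shape $\xi$. The ETE $\tau$ is the tail index of $Y_1$ minus that of $Y_0$. The CETE $\tau(x)$ is the same difference given $X=x$. The error of an estimator is $\varepsilon_{\rm ETE}=|\hat\tau-\tau|$.

For order statistics $Y_{(1)}\ge Y_{(2)}\ge\cdots$, Hill's estimator is $k^{-1}\sum_{i\le k}\log(Y_{(i)}/Y_{(k+1)})$.

## 3 Theoretical Framework

We first describe the model and then state the results. The estimator is constructed in Section 4, and all proofs are in the Appendix.

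### 3.1 Problem setup

Fix $\rho\in(0,\infty]$, $\kappa>0$ and $B\ge64$.

**Assumption 3.1 (Individual tails).** For $t\in\{0,1\}$ there are measurable functions $\xi_t(U)>0$ and $c_t(U,T)\in[1/B,B]$ such that, almost surely,
$$
\left|P(Y_t>y\mid U,T)-c_t(U,T)\,y^{-1/\xi_t(U)}\right|\le B\,y^{-(1+\rho)/\xi_t(U)}\qquad\text{for all }y>1 .
$$
Moreover, $\bar\xi_t:=\operatorname{ess\,sup}\xi_t(U)\in[1/B,B]$.

For $\rho=\infty$ the right side is zero. Since $\xi_t(U)$ does not depend on $T$, this is tail unconfoundedness given the *hidden* traits. It covers GEV individuals whose locations are bounded and whose scales and shapes lie in a compact subset of $(0,\infty)$. In that case one may take $\rho=\min\{1,\inf_{t,u}\xi_t(u)\}$ and $B$ large enough.

**Assumption 3.2 (Overlap at the heaviest tails).** For $t\in\{0,1\}$ and $0<\delta\le1$,
$$
P\big(T=t,\ \xi_t(U)\ge(1-\delta)\bar\xi_t\big)\ge\delta^\kappa/B .
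$$

For example, let $U$ be uniform on $[0,1]^d$, let $\xi_t$ be $\beta$-Hölder with $\beta\le 1$, and let the propensity score be bounded away from $0$ and $1$. Then Assumption 3.2 holds with $\kappa=d/\beta$ and $B$ large enough.

**Definition 3.3.** Let $\mathcal P$ be the class of laws satisfying both assumptions. Put $L=\log n$ and
$$
\vartheta=\frac{\pi}{4\rho+2},\qquad C_\rho=\pi^2\,\frac{\tan\vartheta}{\vartheta},\qquad \Delta_n=C_\rho\,\kappa^2\Big(\frac{\log L}{L}\Big)^2,
$$
$$
b_\rho(s)=\frac1\pi\arccos\frac{\sin((2s-1)\vartheta)}{\sin\vartheta},\qquad \tfrac12<s<1 .
$$
For $\rho=\infty$ we take limits, so $C_\infty=\pi^2$ and $b_\infty(s)=\frac2\pi\arcsin\sqrt{1-s}$.

For instance, $C_{1/2}=4\pi$ and $C_1=2\sqrt3\,\pi$.

### 3.2 Mathematical motivation

This subsection is informal. Take a candidate value $\zeta$ for $\bar\xi_t$. For each individual, $\log Y_t/\zeta$ has a nearly exponential tail with rate $s=\zeta/\xi_t(U)$. The candidate is too small exactly when some rates lie below $1$.

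A weighted combination of exceedance frequencies estimates a population average of $F(s)$, where $F$ is the Laplace transform of the weights. We would like $F$ to be large just to the left of $1$. Three constraints limit this:

1. Sampling noise requires $|F|\lesssim\sqrt n$ on the line $\operatorname{Re}z=\frac12$.
2. Departures from the Pareto form require $|F|\lesssim1$ on the line $\operatorname{Re}z=1+\rho$.
3. The lighter-tailed individuals require $|F|\lesssim1$ on the segment $[1,1+\rho]$.

This is an extremal problem on a slit strip. Its value at $s$ is about $n^{b_\rho(s)}$, which suggests the detection boundary. Solving $\delta^\kappa n^{b_\rho(1-\delta)}=1$ gives $\delta\sim\Delta_n$.

### 3.3 Identifiability

The first statement is a form of the familiar fact that the heaviest component of a mixture determines its tail.

**Proposition 3.4.** For every law in $\mathcal P$, both $Y_t$ and $Y\mid T=t$ have tail index $\bar\xi_t$. Hence $\tau=\bar\xi_1-\bar\xi_0$ is identified from $(T,Y)$.

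The difficulty is therefore statistical, and it is present even in a randomized trial.

**Proposition 3.5.** There are a law in $\mathcal P$ and $c>0$ for which the difference of the two arm-wise Hill estimators has $E\,\varepsilon_{\rm ETE}\ge c/\log n$ for all large $n$. This holds for all choices of $k_0,k_1$ as functions of the arm sizes.

### 3.4 Estimation of the ETE and CETE

**Theorem 3.6 (Exact minimax error).** As $n\to\infty$,
$$
\inf_{\tilde\tau}\ \sup_{P\in\mathcal P}\ \frac{E_P|\tilde\tau-\tau|}{\max(\bar\xi_0,\bar\xi_1)}=(1+o(1))\,C_\rho\,\kappa^2\Big(\frac{\log\log n}{\log n}\Big)^2 .
$$
The estimator $\hat\tau$ of Section 4 attains this value and depends on neither $\kappa$ nor $B$. The lower bound already holds when $T$ is an independent fair coin.

The proof also shows that the *sign* of an ETE of relative size $(1-\epsilon)\Delta_n$ cannot, in the worst case, be determined asymptotically better than by guessing.

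**Remark 3.7.** Smoothness in the hidden traits does not help. Let $\rho<\infty$ and let $\kappa=d$ be an integer. The lower bound persists when $U$ is uniform on $[0,1]^d$ and $\xi_0,\xi_1$ are Lipschitz, with a constant depending only on $d$ and $\rho$.

Now suppose that $X\in\mathbb R^k$ is recorded, and fix $x_0$. Let $\mathcal P_X$ consist of the laws with three properties: the conditional law given $X=x$ is in $\mathcal P$ for every $x$; its tail indices $\bar\xi_t(x)$ are $B$-Lipschitz in $x$; and $P(\|X-x_0\|\le r)\ge r^k/B$ for $0<r\le1$.

**Corollary 3.8 (CETE).** For every $k$,
$$
\inf_{\tilde\tau}\ \sup_{P\in\mathcal P_X}\ \frac{E_P|\tilde\tau-\tau(x_0)|}{\max(\bar\xi_0(x_0),\bar\xi_1(x_0))}=(1+o(1))\,\Delta_n .
$$

### 3.5 Detection of a rare harmed subgroup

Fix $s\in(\frac12,1)$ and $b>0$. Let $H_0$ consist of the laws in $\mathcal P$ with $\tau\le0$. Let $H_1$ consist of the laws that satisfy Assumption 3.1, Assumption 3.2 for $t=0$, and
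$$
\bar\xi_1=\bar\xi_0/s,\qquad P\big(T=1,\ \xi_1(U)=\bar\xi_1\big)\ge n^{-b}.
$$
The risk of a test is the sum of its worst-case type I and type II error probabilities.

**Theorem 3.9 (Detection boundary).** If $b<b_\rho(s)$, the test that rejects when $\hat\tau>1/\log n$ has risk tending to $0$. If $b>b_\rho(s)$, every test has risk at least $1-o(1)$.

For comparison, suppose everyone outside the subgroup has index $\bar\xi_0$. The subgroup then overtakes the sample maximum at $b=1-s$, and $1-s<b_\rho(s)$. Between these two values the subgroup is detectable, although it supplies a vanishing share of the exceedances at every level that the sample reaches. With $s=3/4$ and $\rho=\infty$, the two critical fractions are $n^{-1/4}$ and $n^{-1/3}$.

## 4 Computational Method

For $0<p<1<q\le\infty$, define
$$
w(z)=\frac{\sin(\gamma(z-p))}{\sin(\gamma(1-p))},\qquad \gamma=\frac{\pi}{2(q-p)},\qquad A_{p,q}(z)=\arccos w(z),
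$$
with $w(z)=(z-p)/(1-p)$ if $q=\infty$. We use the principal branch of $\arccos$, with either boundary value on $[1,\infty)$.

**Kernel.** Set
$$
\eta=\frac1{\log L},\qquad p=\frac12-\eta,\qquad \lambda=\frac{(1-\eta)L}{\pi},\qquad q=\begin{cases}1+\rho-\eta,&\rho<\infty,\\ 1/\eta,&\rho=\infty.\end{cases}
$$
Assume $n$ is large enough that $0<\eta\le\min(1/4,\rho/2)$, and otherwise return $\hat\tau=0$. For $v\ge0$, put
$$
F(z)=\frac{1-z/q}{z^3}\cosh\big(\lambda A_{p,q}(z)\big),\qquad
\psi(v)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}F(z)e^{zv}\,dz,\qquad
\Psi(v)=\int_0^{\min(v,L)}\psi .
$$

**Estimator.** For each $\zeta$ in the grid $\{j/L^2: j=1,\dots,\lfloor L^3\rfloor\}$, compute
$$
M_t(\zeta)=\frac1n\sum_{i=1}^n\mathbf 1\{T_i=t\}\,\Psi\Big(\frac{\log\max(Y_i,1)}{\zeta}\Big).
$$
Let $\hat\xi_t$ be the largest grid point with $M_t(\zeta)>h_n:=\exp\sqrt{\log L}$, or $0$ if there is none. The estimator is
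$$
\hat\tau=\hat\xi_1-\hat\xi_0 .
$$
It uses one outcome per individual and needs no covariates, propensity scores, locations or scales.

## 5 Conclusions

With hidden heterogeneity in the tail index, the ETE remains identified, but it can be learned only at a logarithmic rate. We determined that rate and its constant. Up to iterated logarithms, the optimal error is the square of the lower bound for Hill's estimator. The same extremal problem gives the smallest harmed subgroup that can be detected.

**Limitations.** We treat positive tail indices only. The estimator needs $\rho$; using a smaller value $\rho'$ gives the guarantee with $C_{\rho'}$. The constant is exact for the class $\mathcal P$, and we do not claim it for the subclass of exactly GEV individuals. The tuning is chosen for the asymptotic proof and takes effect only at very large $n$. We make no claim about finite-sample performance.

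# Appendix

Throughout, $n$ is sufficiently large, uniformly over the laws considered. The constant $C\ge1$ depends only on $\rho$ and $B$ and may change between occurrences.

## A Preliminary Results

### A.1 Proof of Proposition 3.4

Put $\alpha=1/\bar\xi_t$. Both $P(Y_t>e^v)$ and $P(T=t,Y>e^v)$ have the form
$$
\ell(v)+O(e^{-(1+\rho)\alpha v}),\qquad \ell(v)=\int e^{-av}\,\nu(da),
$$
for a finite measure $\nu$ on $[\alpha,\infty)$. By Assumption 3.2, $\alpha$ is in the support of $\nu$. Thus $e^{(\alpha+\epsilon)v}\ell(v)\to\infty$ for every $\epsilon>0$.

It follows that the remainder is $o(\ell(v))$, and that the probability measures $e^{-av}\nu(da)/\ell(v)$ converge weakly to the point mass at $\alpha$. Hence $\ell(v+x)/\ell(v)\to e^{-\alpha x}$ for $x\ge0$, which is the required regular variation. ∎

### A.2 Proof of Proposition 3.5

Let $T$ be an independent fair coin and $U\sim\mathrm{Gamma}(\kappa',1)$, where $\kappa'=\min(\kappa,1)$. Given $U$, let $\log Y_0$ and $\log Y_1$ be exponential with rates $1$ and $1+U$. Since $P(U\le\delta)\ge\delta^{\kappa'}/e$ for $\delta\le1$, this law is in $\mathcal P$. It has $\tau=0$.

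The cumulative hazard of $\log Y_1$ is $\Lambda(v)=v+\kappa'\log(1+v)$, so $\Lambda(\log Y_1)$ is standard exponential. With probability at least $1-1/n$, all log-outcomes lie in $[0,2L]$. On that interval $\Lambda'\ge1+\kappa'/(1+2L)$.

Condition on the assignments. By Rényi's representation of exponential order statistics, there are independent $E_t\sim\mathrm{Gamma}(k_t,1)/k_t$ such that, on the event above,
$$
\mathrm{Hill}_0=E_0,\qquad \mathrm{Hill}_1\le\frac{E_1}{1+\kappa'/(1+2L)} .
$$
The probabilities $P(E_1\le1)$ and $P(E_0\ge1)$ are positive for every $k_t$ and tend to $1/2$ as $k_t\to\infty$. So, with probability bounded away from zero, $\mathrm{Hill}_0-\mathrm{Hill}_1\ge\kappa'/(2+2L)$. ∎

### A.3 The extremal function

**Lemma A.1.** Let $0<p<1<q\le\infty$, $A=A_{p,q}$ and $S=\{p\le\operatorname{Re}z\le q\}$.

1. $\operatorname{Re}A$ is continuous on $S$, takes values in $[0,\pi/2]$, and is harmonic in $S^\circ\setminus[1,q]$. It equals $\pi/2$ on $\operatorname{Re}z=p$, and it vanishes on $[1,q]$ and on $\operatorname{Re}z=q$. For $\lambda>0$, $\cosh(\lambda A)$ is holomorphic near $S$ and real on $[p,q]$.
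2. On $[p,1]$, $A$ is decreasing and $A(s)\ge\dfrac{\pi(1-s)}{2(1-p)}$.
3. Suppose $(p,q)\to(\frac12,1+\rho)$ as $n\to\infty$. Then, for fixed $s\in(\frac12,1)$ and $x>0$,
$$
\frac{A(s)}\pi\to b_\rho(s),\qquad \frac L\pi A(1-x\Delta_n)=\big(2\kappa\sqrt x+o(1)\big)\log L .
$$

*Proof.* (1) Use $\sin(x+iy)=\sin x\cosh y+i\cos x\sinh y$. It shows that $w$ maps $S$ into $\{\operatorname{Re}w\ge0\}$ and the left edge into the imaginary axis. It also shows that the preimage of $[1,\infty)$ in $S$ is the union of $[1,q]$ and the right edge. The same facts are immediate for $q=\infty$, where there is no right edge.

The two boundary values of $\arccos$ on $[1,\infty)$ are purely imaginary and opposite. Thus $\operatorname{Re}\arccos w$ is continuous across this ray, and $\cosh(\lambda\arccos w)$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$.

(2) Write $x=(s-p)/(1-p)$ and $\phi=\gamma(1-p)<\pi/2$. Then $w(s)=\sin(x\phi)/\sin\phi$, which increases with $x$. It is also nondecreasing in $\phi$, because $y\cot y$ is decreasing. Hence $w(s)\le\sin(x\pi/2)$, that is, $A(s)\ge(1-x)\pi/2$.

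(3) Since $\gamma\to2\vartheta$, the first limit follows. For the second, note that $w(1)=1$, that $w'(1)\to2\vartheta\cot\vartheta=2\pi^2/C_\rho$, and that $w''=-\gamma^2w$ is bounded on $[p,1]$. As $\arccos(1-y)\sim\sqrt{2y}$ for $y\downarrow0$, we get $A(1-\delta)\sim2\pi\sqrt{\delta/C_\rho}$ whenever $\delta\to0$. Take $\delta=x\Delta_n$. ∎

## B Upper Bounds

In this section $p,q,\lambda$ are as in Section 4. Define the nonincreasing function
$$
G(s)=e^{\lambda A_{p,q}(s)}\quad(\tfrac12\le s\le1),\qquad G(s)=1\quad(s>1).
$$
By Lemma A.1(2), for all $s\ge\frac12$,
$$
\frac{\log G(s)}{L}\ \ge\ \frac{1-\eta}{1+2\eta}\,(1-s)_+\ \ge\ 1-s-\frac{3\eta}2+\eta^2 . \tag{1}
$$
The last step uses $1-s\le\frac12$ and $\frac{3\eta/2}{1+2\eta}\le\frac{3\eta}2-\eta^2$.

### B.1 A single individual

**Lemma B.1.** Let $s\ge\frac12$ and $c\in[1/B,B]$. Suppose $Z\ge0$ satisfies $|P(Z>v)-ce^{-sv}|\le Be^{-(1+\rho)sv}$ for all $v>0$. Then
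$$
C^{-1}G(s)-\eta^{-C}\le E\,\Psi(Z)\le CG(s)+\eta^{-C},\qquad E\,\Psi(Z)^2\le CLn^{1-\eta}G(s).
$$

*Proof.* *Step 1: size of the kernel.* By Lemma A.1(1), $|\cosh(\lambda A)|\le e^{\lambda\pi/2}=n^{(1-\eta)/2}$ on $S$. On $[1,q]$ and on $\operatorname{Re}z=q$ it is at most $1$.

In particular, for fixed $n$, $F(z)=O(|z|^{-2})$ on $S$, so the line defining $\psi$ can be moved to either edge. Conjugate symmetry makes $\psi$ real. The factor $|1-z/q|$ is at most $5|z|$ on the left edge and at most $|z|$ on the right edge. Using $\int(a^2+y^2)^{-1}dy=\pi/a$, we obtain
$$
|\psi(v)|\le\min\big\{10\,n^{(1-\eta)/2}e^{pv},\ e^{qv}\big\}. \tag{2}
$$

*Step 2: its Laplace transform.* Fubini's theorem and the residue theorem give
$$
\int_0^\infty\psi(v)e^{-sv}dv=\frac1{2\pi i}\int_{\operatorname{Re}z=p}\frac{F(z)}{s-z}\,dz=F(s)\mathbf 1\{s<q\}+\frac1{2\pi i}\int_{\operatorname{Re}z=q}\frac{F(z)}{s-z}\,dz .
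$$
If $s=q$, the singularity is removable. On $\operatorname{Re}z=q$ we have $|q-z|\le|s-z|$, so the last integrand is at most $|z|^{-3}$ in modulus. The last term is therefore at most $1$ in modulus.

For $1\le s<q$ we have $|F(s)|\le1$. For $\frac12\le s<1$ we have $\frac12(1-1/q)G(s)\le F(s)\le8G(s)$. Hence, for all $s\ge\frac12$,
$$
C^{-1}G(s)-C\le c\int_0^\infty\psi(v)e^{-sv}dv\le CG(s). \tag{3}
$$

*Step 3: the mean.* We have $E\,\Psi(Z)=\int_0^L\psi(v)P(Z>v)\,dv$. This differs from the middle term of (3) by a truncation error and a remainder error.

By (1), (2) and $s-p\ge\eta$, the truncation error satisfies
$$
c\int_L^\infty|\psi(v)|e^{-sv}dv\le10B\eta^{-1}n^{1-s-3\eta/2}\le10B\eta^{-1}n^{-\eta^2}G(s)=o(1)\,G(s).
$$

The remainder error is present only if $\rho<\infty$. Put $\theta=\frac{1+\rho}{1+2\rho}<1$ and $x=2\theta(1-s)_+\in[0,1]$. Take the geometric mean of the two bounds in (2), with weights $x$ and $1-x$. Since $x(q-p)=(1+\rho)(1-s)_+$, this gives
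$$
|\psi(v)|\,e^{-(1+\rho)sv}\le10\,n^{\theta(1-s)_+}e^{-\eta v}.
$$
By (1), the remainder error is at most $10B\eta^{-1}G(s)^{(1+\theta)/2}$. By Young's inequality, this is at most $\epsilon G(s)+C_\epsilon\,\eta^{-2/(1-\theta)}$ for any fixed $\epsilon>0$. Choosing $\epsilon$ small and using (3) proves the bounds on the mean.

*Step 4: the second moment.* By (2), $|\Psi(v)|\le40\,n^{(1-\eta)/2}e^{p\min(v,L)}$. Also $P(Z>v)\le2Be^{-sv}$. By (1) and $G\ge1$,
$$
E\,e^{2p\min(Z,L)}\le1+2B\int_0^Le^{(1-2\eta-s)v}dv\le1+2BL\max\{1,n^{1-2\eta-s}\}\le3BL\,G(s).\qquad∎
$$

### B.2 The population

For $\zeta\ge\bar\xi_t/2$, put $\bar G_t(\zeta)=E\big[\mathbf 1\{T=t\}\,G(\zeta/\xi_t(U))\big]$.

**Lemma B.2.** Fix $a>0$. Under Assumption 3.1, with probability at least $1-L^{-10}$, the following hold for both $t$:

1. $\hat\xi_t\le\bar\xi_t$.
2. $\hat\xi_t\ge\zeta$ for every grid point $\zeta\ge\bar\xi_t/2$ with $\bar G_t(\zeta)\ge L^{a}$.

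*Proof.* Apply Lemma B.1 conditionally on $(U,T)$, with $Z=\log\max(Y_t,1)/\zeta$ and $s=\zeta/\xi_t(U)$. This gives
$$
C^{-1}\bar G_t-\eta^{-C}\le EM_t\le C\bar G_t+\eta^{-C},\qquad\operatorname{Var}M_t\le CLn^{-\eta}\bar G_t .
$$
By Chebyshev's inequality, $|M_t-EM_t|$ exceeds $1+\bar G_t/(2C)$ with probability at most $C^2Ln^{-\eta}$.

There are at most $2L^3$ pairs $(t,\zeta)$, and $n^{-\eta}=e^{-L/\log L}$ is eventually smaller than any power of $1/L$. So, after enlarging $C$, with probability at least $1-L^{-10}$,
$$
C^{-1}\bar G_t(\zeta)-\eta^{-C}\le M_t(\zeta)\le C\bar G_t(\zeta)+\eta^{-C}
$$
at all grid points $\zeta\ge\bar\xi_t/2$.

If $\zeta\ge\bar\xi_t$, then $\bar G_t(\zeta)\le1$. Both claims now follow, because $\eta^{-C}=o(h_n)$ and $h_n=o(L^a)$. ∎

### B.3 Upper bound in Theorem 3.6

Fix $\epsilon>0$. Let $\zeta$ be the largest grid point not exceeding $(1-(1+2\epsilon)\Delta_n)\bar\xi_t$. Since $L^{-2}=o(\Delta_n)$, every individual with $\xi_t(U)\ge(1-L^{-2})\bar\xi_t$ has $\zeta/\xi_t(U)\le1-(1+\epsilon)\Delta_n$.

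Assumption 3.2 at $\delta=L^{-2}$ and Lemma A.1(3) give
$$
\bar G_t(\zeta)\ge B^{-1}L^{-2\kappa}\,G\big(1-(1+\epsilon)\Delta_n\big)=L^{2\kappa(\sqrt{1+\epsilon}-1)+o(1)} .
$$
By Lemma B.2, with probability at least $1-L^{-10}$,
$$
0\le\bar\xi_t-\hat\xi_t\le(1+2\epsilon)\Delta_n\bar\xi_t+L^{-2},\qquad t=0,1. \tag{4}
$$
The two errors have the same sign, so $|\hat\tau-\tau|\le(1+2\epsilon)\Delta_n\max(\bar\xi_0,\bar\xi_1)+L^{-2}$. Off this event, $|\hat\tau-\tau|\le L+B$, which contributes $o(\Delta_n)$ to the expectation. Let $\epsilon\downarrow0$. ∎

### B.4 Upper bound in Corollary 3.8

Apply the estimator to the $N$ units with $\|X-x_0\|\le L^{-3}$, using $N$ in place of $n$. By Chebyshev's inequality, $N\ge nL^{-3k}/(2B)$ with probability at least $1-L^{-10}$. On this event $\Delta_N\sim\Delta_n$, and its complement contributes $o(\Delta_n)$.

Given $N$, these units are independent draws from the law conditioned on the ball. That law satisfies Assumption 3.1, and its tail indices are within $BL^{-3}$ of $\bar\xi_t(x_0)$.

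Take $\delta=(\log N)^{-2}$, so that $L^{-3}=o(\delta)$. A unit with $\xi_t(U)\ge(1-\delta/2)\bar\xi_t(X)$ then has index at least $1-\delta$ times the pooled index. So Assumption 3.2 holds at this $\delta$, up to a factor $2^{-\kappa}$. Section B.3 uses only this value of $\delta$ and is unaffected by a constant factor. ∎

### B.5 Upper bound in Theorem 3.9

Under $H_0$, (4) gives $\hat\tau\le O(\Delta_n)<1/L$ with probability at least $1-L^{-10}$.

Under $H_1$, choose $s'\in(s,1)$ with $b_\rho(s')>b$. Let $\zeta$ be the largest grid point not exceeding $s'\bar\xi_1$. By Lemma A.1(3),
$$
\bar G_1(\zeta)\ge n^{-b}G(s')=n^{b_\rho(s')-b+o(1)} .
$$
Lemma B.2 gives $\hat\xi_1\ge\zeta$ and $\hat\xi_0\le\bar\xi_0=s\bar\xi_1$ with probability at least $1-L^{-10}$. On that event, $\hat\tau\ge(s'-s)/B-L^{-2}>1/L$. ∎

## C Lower Bounds

In this section, take $p=\frac12+\frac1{2L}$, $q=1+\rho$, $A=A_{p,q}$ and $I=[1,q]\cap\mathbb R$. For $s\in(p,1)$, define
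$$
m_n(s)=(L\sqrt n)^{-2A(s)/\pi},\qquad\text{so that}\qquad\log\frac1{m_n(s)}=(1+o(1))\frac L\pi A(s). \tag{5}
$$

### C.1 Imitating a heavier tail

Let $\mathcal H$ be the real Hilbert space $L^2((0,\infty),e^v\,dv)$, and write $e_x(v)=e^{-xv}$. Then $\|e_x\|^2=1/(2x-1)$ for $x>\frac12$. Define
$$
\mathcal K_1=\Big\{\int_Ie_x\,\sigma(dx):\ \sigma\text{ a signed measure},\ |\sigma|(I)\le1\Big\},
$$
$$
\mathcal K_2=\{r:|r|\le e_q\},\qquad\mathcal K_3=\{g:\|g\|\le(nL)^{-1/2}\},
$$
with $\mathcal K_2=\{0\}$ if $\rho=\infty$. Put $\mathcal K=\mathcal K_1+\mathcal K_2+\mathcal K_3$.

**Lemma C.1.** The set $\mathcal K$ is closed and convex. If $s\in(p,1)$ and $0<m\le m_n(s)$, then $m\,e_s\in\mathcal K$.

*Proof.* Each $\mathcal K_j$ is convex and symmetric. The sets $\mathcal K_2$ and $\mathcal K_3$ are closed and bounded, hence weakly compact. For $\varphi\in\mathcal H$, the function $x\mapsto\langle\varphi,e_x\rangle$ lies in $C_0(I)$. So $\mathcal K_1$ is a continuous image of the weak-* compact unit ball of $C_0(I)^*$, and it too is weakly compact. Thus $\mathcal K$ is convex and weakly compact, and it contains each $\mathcal K_j$.

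Suppose $m\,e_s\notin\mathcal K$. By separation, there is $\varphi\in\mathcal H$ with $\langle\varphi,\cdot\rangle\le1$ on $\mathcal K$ and $m\langle\varphi,e_s\rangle>1$. The function
$$
\Phi(z)=\int_0^\infty\varphi(v)e^{(1-z)v}\,dv
$$
is holomorphic for $\operatorname{Re}z>\frac12$. Testing $\varphi$ against the three sets gives three bounds:

- From $\mathcal K_1$, $|\Phi|\le1$ on $I$.
- From $\mathcal K_2$, if $q<\infty$, $\int|\varphi(v)|e^{(1-q)v}dv\le1$. So $|\Phi|\le1$ on $\operatorname{Re}z=q$.
- From $\mathcal K_3$, $\|\varphi\|\le\sqrt{nL}$. So $|\Phi|\le\|\varphi\|\|e_p\|\le L\sqrt n$ on $\operatorname{Re}z\ge p$.

By Lemma A.1(1), the function
$$
\log|\Phi|-\tfrac2\pi\log(L\sqrt n)\operatorname{Re}A
$$
is subharmonic and bounded above on $\{p<\operatorname{Re}z<q\}\setminus I$. Its upper limit is at most $0$ at every finite boundary point.

We now use the extended maximum principle (Ransford, 1995, Theorem 3.6.9). It states that on a domain with non-polar boundary, a subharmonic function that is bounded above, and has boundary upper limit at most $0$ outside a polar set, is at most $0$. Here the exceptional set is $\{\infty\}$. Hence $|\Phi(s)|\le1/m_n(s)$, which contradicts $m\,\Phi(s)>1$. ∎

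### C.2 Two indistinguishable populations

For $s$ and $m$ as in Lemma C.1, write $m\,e_s=\int_Ie_x\,\sigma(dx)+r+g$ with the three terms in $\mathcal K_1,\mathcal K_2,\mathcal K_3$. Let $\sigma=\sigma^+-\sigma^-$ be the Jordan decomposition. Define
$$
f=a\,e_1+\frac1{16}\Big(r+\int_Ie_x\,\sigma^+(dx)\Big),\qquad
\tilde f=\tilde a\,e_1+\frac1{16}\Big(m\,e_s+\int_Ie_x\,\sigma^-(dx)\Big),
$$
where $a$ and $\tilde a$ make both functions integrate to $1$. Then $a\in[\frac{14}{16},\frac{17}{16}]$ and $\tilde a\ge\frac{13}{16}$. Both functions are therefore probability densities, and $f\ge e_1/2$.

*Distance.* We have $\tilde f-f=(\tilde a-a)e_1+g/16$. Integrating shows that $\tilde a-a=-\langle g,e_1\rangle/16$. Since $\|e_1\|=1$, it follows that $\|\tilde f-f\|\le\|g\|/16$. Consequently,
$$
\chi^2(\tilde f\,\|\,f)\le2\|\tilde f-f\|^2\le\frac1{nL}. \tag{6}
$$

*Mixture structure.* The density $\tilde f$ is a mixture of exponential laws. It puts weight at least $m/16$ on rate $s$, weight at least $1/2$ on rate $1$, and the rest on rates in $I$.

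The density $f$ is a mixture of exponential laws with rates in $I$ and one further component, proportional to $a\,e_1+r/16$. That component has weight at least $15/16$. Its survival function is within $e^{-(1+\rho)v}$ of $c\,e^{-v}$ for some $c\in[\frac12,2]$, so we assign it rate $1$.

*The trials.* For $f_0,f_1\in\{f,\tilde f\}$, let $P[f_0,f_1]$ be the following law. The variables $\log Y_0$ and $\log Y_1$ are independent with densities $f_0$ and $f_1$. The variable $U$ records their mixture components, and $T$ is an independent fair coin.

Assumption 3.1 holds with $\xi_t(U)$ equal to the reciprocal of the rate. An arm with density $f$ has $\bar\xi_t=1$ and satisfies Assumption 3.2. An arm with density $\tilde f$ has $\bar\xi_t=1/s$, and
$$
P\big(T=t,\ \xi_t(U)=\bar\xi_t\big)\ge\frac m{32},\qquad P\big(T=t,\ \xi_t(U)\ge s\bar\xi_t\big)\ge\frac14 . \tag{7}
$$

By (6), the laws of the observed sample under $P[f,\tilde f]$ and $P[\tilde f,f]$ each have $\chi^2$-divergence at most $e^{1/L}-1$ from its law under $P[f,f]$. All three are therefore within $o(1)$ of one another in total variation.

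### C.3 Lower bounds in Theorem 3.6 and Corollary 3.8

Fix $\epsilon\in(0,1)$, and take $\delta=(1-\epsilon)\Delta_n$, $s=1-\delta$ and $m=\delta^\kappa$. Then $\log(1/m)=(2\kappa+o(1))\log L$. By (5) and Lemma A.1(3),
$$
\log\frac1{m_n(s)}=\big(2\kappa\sqrt{1-\epsilon}+o(1)\big)\log L .
$$
So $m\le m_n(s)$, and Section C.2 applies.

The first bound in (7) gives Assumption 3.2 at scales below $\delta$, and the second gives it at all other scales. Hence $P[f,\tilde f]$ and $P[\tilde f,f]$ belong to $\mathcal P$. Their ETEs are $\delta/s$ and $-\delta/s$, and both have $\max(\bar\xi_0,\bar\xi_1)=1/s$.

Every estimator satisfies $|\tilde\tau-\delta/s|+|\tilde\tau+\delta/s|\ge2\delta/s$. Integrate this against the minimum of the two sample densities, which has mass $1-o(1)$. One of the two normalized risks is then at least $(1-o(1))\delta$. Let $\epsilon\downarrow0$.

For Corollary 3.8, add an independent covariate that is uniform on the unit ball around $x_0$. ∎

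### C.4 Lower bound in Theorem 3.9

By (5) and Lemma A.1(3), $m_n(s)=n^{-b_\rho(s)+o(1)}$. If $b>b_\rho(s)$, we may therefore take $m=32n^{-b}$. Then $P[f,f]\in H_0$, and $P[f,\tilde f]\in H_1$ by (7). The two sample laws are at total variation distance $o(1)$, so every test has risk at least $1-o(1)$. ∎

### C.5 Proof of Remark 3.7

Take $\delta$ and $s$ as in Section C.3, with $\kappa=d$. Since $m_n$ is increasing, $\delta^de_x\in\mathcal K$ for all $x\in[s,1)$. As $\mathcal K$ is closed and convex, it contains $\int_s^1 d\,(x-s)^{d-1}e_x\,dx$. Use this function in place of $m\,e_s$ in Section C.2.

Next, in both $f$ and $\tilde f$, move weight $1/4$ from the term $e_1$ to exponential laws whose rates are uniform on $I$. The difference $\tilde f-f$ is unchanged and $f\ge e_1/2$ still holds, so (6) remains valid. Assumption 3.1 and the second bound in (7) hold as before.

Let $\Gamma$ be the distribution function of the rate in either mixture. On $I$, its absolutely continuous part has density at least $1/(4\rho)$. For $\tilde f$ and $x\in(s,1)$,
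$$
\Gamma'(x)\ge d\,(x-s)^{d-1}/16,\qquad\Gamma(x)\le(x-s)^d .
$$
At a scale $\delta'<\delta$, the probability in Assumption 3.2 is thus at least $(s\delta')^d/32\ge\delta'^{\,d}/64$. So that assumption also holds.

The same bounds show that $\Gamma^{1/d}$ increases with slope at least $\min\{1/16,\,1/(4\rho d)\}$ on the support of the rate, which is an interval. Therefore $u\mapsto\Gamma^{-1}(\|u\|_\infty^d)$ is Lipschitz on $[0,1]^d$. For uniform $U$, its value has distribution $\Gamma$. All rates exceed $\frac12$, so its reciprocal $\xi_t(u)$ is Lipschitz too. The argument of Section C.3 now applies unchanged. ∎
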